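\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dens}[1]{\varphi_{#1}^{\rm free}}

\title[Density convergence for free extremes]{A short proof of density
convergence for free extremes under the von Mises condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the von Mises condition with index $\alpha\ge 0$ or $\alpha<-1$,
the theorem of Kindaichi and Ueda gives a rate of convergence for the
density of the normalized free maximum, uniformly on the open interval
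where the limit density is positive. We derive all three cases, with
explicit constants, by integrating one linear differential inequality.
The proof uses only one-variable calculus. We also show that uniform
convergence can fail for every $\alpha\in[-1,0)$.
\end{abstract}

\maketitle

\section{Introduction}

A non-degenerate limit law for normalized maxima of independent,
identically distributed random variables is of Fr\'echet, Weibull or
Gumbel type (see \cite{R}). Convergence of the densities needs more
regularity than convergence in law. De Haan and Resnick \cite{HR82}
obtained it from the von Mises conditions, and Omey \cite{O88} gave
rates. Falk and Marohn \cite{FM93} related the size of the von Mises
remainder to the distance between the sample density and a generalized
Pareto density.

The free counterpart of this theory is due to Ben Arous and Voiculescu
\cite{BV06}. Let $X_1,\dots,X_n$ be freely independent selfadjoint random
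variables with a common distribution function $F$. For $a_n>0$ and
$b_n\in\R$, the normalized spectral maximum
$W_n=(X_1\lor\dots\lor X_n-b_n)/a_n$ has distribution function
\begin{equation}\label{eq:law}
x\longmapsto \max\{nF(a_nx+b_n)-(n-1),\,0\}.
\end{equation}
Up to affine changes, the non-degenerate limits of these laws are the
\emph{free extreme value distributions}. Their densities are
\[
\dens{\alpha}(x)=
\begin{cases}
\alpha x^{-\alpha-1}\,\mathbf 1_{(1,\infty)}(x),
  &\alpha>0\quad\text{(Fr\'echet type)};\\
|\alpha|\,|x|^{-\alpha-1}\,\mathbf 1_{(-1,0)}(x),
  &\alpha<0\quad\text{(Weibull type)};\\
e^{-x}\,\mathbf 1_{(0,\infty)}(x),
  &\alpha=0\quad\text{(Gumbel type)}.
\end{cases}
\]

Ueda \cite{U22} bounded the Kolmogorov distance to these limits by Stein's
method. Kindaichi and Ueda \cite{KU} then turned to the density $w_n$ of
$W_n$, and their estimates were later applied to Boolean maxima in
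\cite{U25}. The aim of this note is a short, self-contained proof of their
main result \cite[Theorem 1.1]{KU}. We prove it in the following explicit
form, which contains their bound $O(n^{-1}\lor g(t_n))$ in each case.

\begin{theorem}\label{thm:main}
Let $F$ be a distribution function and $\omega_F=\sup\{y:F(y)<1\}$.
Suppose that $F=\exp\{-e^{-\phi}\}$ on some interval $(y_0,\omega_F)$,
where $\phi$ is of class $C^1$, $\phi'>0$, and $\phi$ is twice
differentiable if $\alpha=0$. On this interval put
\[
h_\alpha(y)=
\begin{cases}
y\phi'(y)-\alpha, &\alpha>0,\ \omega_F=\infty;\\
(\omega_F-y)\phi'(y)+\alpha, &\alpha<0,\ \omega_F<\infty;\\
(1/\phi')'(y), &\alpha=0,
\end{cases}
\]
and impose the \emph{von Mises condition}: $|h_\alpha|\le g$, where $g$ is
non-increasing and $g(y)\to0$ as $y\uparrow\omega_F$. For all large $n$,
let $t_n$ satisfy $F(t_n)=e^{-1/n}$. Then the following bounds hold for
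all sufficiently large $n$.
\begin{itemize}
\item \textbf{Fr\'echet case ($\alpha>0$).} With $a_n=t_n$ and $b_n=0$,
\[
\sup_{x>1}|w_n(x)-\dens{\alpha}(x)|
\le\frac{2\alpha+1}{\alpha+1}\,g(t_n)+\frac{\alpha}{n}.
\]
\item \textbf{Weibull case ($\alpha<0$).} With $a_n=\omega_F-t_n$ and
$b_n=\omega_F$, and provided that $\alpha<-1$,
\[
\sup_{-1<x<0}|w_n(x)-\dens{\alpha}(x)|
\le\frac{2\alpha+1}{\alpha+1}\,g(t_n)+\frac{|\alpha|}{n}.
\]
For each $\alpha\in[-1,0)$, there is an $F$ satisfying the hypotheses for
which this supremum is at least $|\alpha|$ for every $n$.
\item \textbf{Gumbel case ($\alpha=0$).} With $a_n=F(t_n)/(nF'(t_n))$ and
$b_n=t_n$,
\[
\sup_{x>0}|w_n(x)-\dens{0}(x)|\le 2g(t_n)+\frac1n.
\]
\end{itemize}
\end{theorem}

The argument in \cite{KU} traps the function $T(x)=-n\log F(a_nx+b_n)$
between two generalized Pareto tails with perturbed parameters. It then
needs a separate estimate of the effect of this perturbation for each
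type, a change of variables for the Weibull type, and inequalities from
\cite{R} and \cite{HR82} for the Gumbel type. We use none of these steps.
The limit tail $S$ solves a linear equation $S'+\lambda S=0$. We check
that $|T'+\lambda T|\le g(t_n)$ and integrate. This also avoids an
invalid step in the Gumbel case of the arXiv version of \cite{KU}
(Remark \ref{rem:gap}).

From \cite{KU} we keep the use of $T$, the treatment of the factor
$F(a_nx+b_n)$ in $w_n$, and the monotonicity of $T(x)/|x|$ in the Weibull
case, which appears there in another variable. The integration is the
usual variation of constants. Closely related first-order equations serve
as Stein equations in \cite{U22}, and Mansanarez, Poly and Swan \cite{MPS}
compare reverse hazard rates in classical Fr\'echet approximation. The
bound $xv(x)\le1$ for a non-increasing density $v$ on $(0,\infty)$, which
settles the Gumbel case, is folklore.

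The integration is done once, in Lemma \ref{lem:key}. Theorem
\ref{thm:main} then follows from Theorem \ref{thm:F} when $\alpha>0$,
from Theorem \ref{thm:W} and Example \ref{ex:fail} when $\alpha<0$, and
from Theorem \ref{thm:G} when $\alpha=0$.

\section{The case $\alpha>0$ (Fr\'echet type)}

From now on $F$, $g$, $t_n$, $a_n$ and $b_n$ are as in Theorem
\ref{thm:main}. The notation and the lemma below apply to every
$\alpha\in\R$.

Let $I$ be the open interval on which $\dens{\alpha}>0$, and let $\ell$ be
its left endpoint. In all three cases $a_n\ell+b_n=t_n$. On
$I\cup\{\ell\}$ define
\[
S(x)=|x|^{-\alpha},\quad \lambda(x)=\frac{\alpha}{x}\quad(\alpha\ne0);
\qquad
S(x)=e^{-x},\quad \lambda(x)=1\quad(\alpha=0).
\]
Then $S(\ell)=1$, and $p:=\lambda S=-S'$ equals $\dens{\alpha}$ on $I$.

Since $F(t_n)<1$ and $F(t_n)\to1$, we have $t_n<\omega_F$,
$t_n\to\omega_F$ and $F(\omega_F-)=1$. Fix $n$ with $t_n>y_0$, and write
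\[
\eps=g(t_n),\qquad y=a_nx+b_n.
\]
For $t_n\le y<\omega_F$ we have $|h_\alpha(y)|\le\eps$, and we put
\[
T(x)=-n\log F(y)=ne^{-\phi(y)}.
\]
In this range $F(y)\ge e^{-1/n}>1-1/n$, so \eqref{eq:law} equals
$nF(y)-(n-1)$. Therefore
\begin{equation}\label{eq:T}
T(\ell)=1,\qquad 0<T\le1,\qquad T'=-a_n\phi'(y)\,T,\qquad w_n=-T'F(y).
\end{equation}
There is no mass on $y\ge\omega_F$, and there $w_n(x)=0$.

\begin{lemma}\label{lem:key}
Let $x\in I$ with $y<\omega_F$, and put $K(x)=p(x)\int_\ell^x ds/S(s)$.
If $|T'+\lambda T|\le\delta$ on $[\ell,x]$, then
\begin{align}
|\lambda(x)T(x)-p(x)|&\le K(x)\,\delta,\label{eq:tail}\\
|w_n(x)-p(x)|&\le(1+K(x))\,\delta+p(x)/n.\label{eq:density}
\end{align}
\end{lemma}

\begin{proof}
The quotient $T/S$ equals $1$ at $\ell$, and $(T/S)'=(T'+\lambda T)/S$.
Hence
\[
\left|\frac{T(x)}{S(x)}-1\right|\le\delta\int_\ell^x\frac{ds}{S(s)}.
\]
Multiplying by $p(x)=\lambda(x)S(x)$ gives \eqref{eq:tail}. By the triangle
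inequality, $|T'(x)+p(x)|\le(1+K(x))\delta$. Now \eqref{eq:density}
follows from
\[
w_n-p=-(T'+p)F(y)-p\,(1-F(y)),\qquad 1-1/n\le F(y)\le1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:F}
If $\alpha>0$, then
\[
\sup_{x>1}|w_n(x)-\dens{\alpha}(x)|
\le\frac{2\alpha+1}{\alpha+1}\,\eps+\frac\alpha n.
\]
\end{theorem}

\begin{proof}
Here $a_n\phi'(y)=(\alpha+h_\alpha(y))/x$. By \eqref{eq:T},
\[
|T'+\lambda T|=|h_\alpha(y)|\,\frac{T}{x}\le\eps,\qquad x\ge1.
\]
Apply \eqref{eq:density} with $\delta=\eps$, noting that $p\le\alpha$ and
$K(x)=\frac{\alpha}{\alpha+1}(1-x^{-\alpha-1})\le\frac{\alpha}{\alpha+1}$.
\end{proof}

\begin{example}
For the Fr\'echet law $F(y)=\exp(-y^{-\alpha})$, $y>0$, we can take $g=0$.
Here $w_n(x)=p(x)\exp(-x^{-\alpha}/n)$ for $x>1$, so the supremum in
Theorem \ref{thm:F} equals $\alpha(1-e^{-1/n})$. Thus the term $\alpha/n$
is asymptotically attained.
\end{example}

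\section{The case $\alpha<0$ (Weibull type)}

Now let $\omega_F<\infty$ and $\beta=-\alpha>0$. For $-1\le x<0$ we have
$\omega_F-y=a_n|x|$, so $a_n\phi'(y)=(\beta+h_\alpha(y))/|x|$. Since
$\lambda=\beta/|x|$, \eqref{eq:T} gives
\begin{equation}\label{eq:W}
|T'+\lambda T|=|h_\alpha(y)|\,\frac{T}{|x|}\le\eps\,\frac{T}{|x|}.
\end{equation}

\begin{theorem}\label{thm:W}
If $\alpha<-1$ and $n$ is so large that $\eps\le\beta-1$, then
\[
\sup_{-1<x<0}|w_n(x)-\dens{\alpha}(x)|
\le\frac{2\alpha+1}{\alpha+1}\,\eps+\frac{|\alpha|}{n}.
\]
\end{theorem}

\begin{proof}
The function $T/|x|$ equals $1$ at $x=-1$, and
\[
\left(\frac{T}{|x|}\right)'=(1-\beta-h_\alpha(y))\,\frac{T}{x^2}\le0.
\]
So $T/|x|\le1$, and by \eqref{eq:W} we can apply \eqref{eq:density} with
$\delta=\eps$. It remains to note that $p\le\beta$ and
$K(x)=\frac{\beta}{\beta-1}(1-|x|^{\beta-1})
\le\frac{\beta}{\beta-1}=\frac{\alpha}{\alpha+1}$.
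\end{proof}

The local statement \cite[Corollary 3.5]{KU} comes from the same lemma.

\begin{corollary}
For every $\alpha<0$ and every compact set $C\subset(-1,0)$,
\[
\sup_{x\in C}|w_n(x)-\dens{\alpha}(x)|=O(n^{-1}\lor g(t_n)).
\]
\end{corollary}

\begin{proof}
Choose $c>0$ with $C\subset(-1,-c]$. By \eqref{eq:W} and $T\le1$, the
bound \eqref{eq:density} holds on $C$ with $\delta=\eps/c$. The functions
$K$ and $p$ are continuous on $C$ and do not depend on $n$.
\end{proof}

In \cite[Remark 3.7]{KU}, uniform convergence is shown to fail for the
Weibull law with $-1/2<\alpha<0$. Inserting a logarithmic factor gives a
counterexample throughout $[-1,0)$.

\begin{example}\label{ex:fail}
Let $0<\beta\le1$. Put $F=1$ on $[0,\infty)$ and, for $y<0$,
\[
g(y)=\frac{1}{\log(e+1/|y|)},\qquad F(y)=\exp\{-|y|^\beta g(y)\}.
\]
On $(-\infty,0)$ the function $g$ decreases from $1$ to $0$, so $F$ is a
continuous distribution function with $\omega_F=0$. Differentiating
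$\phi(y)=-\beta\log|y|-\log g(y)$ gives
\[
h_\alpha(y)=|y|\phi'(y)-\beta=\frac{g(y)}{1+e|y|}\in(0,g(y)).
\]
Thus the hypotheses of Theorem \ref{thm:main} hold. Moreover,
\[
F'(y)=\phi'(y)e^{-\phi(y)}F(y)\le(\beta+1)|y|^{\beta-1}g(y).
\]
For fixed $n$, it follows that $w_n(x)=na_nF'(a_nx)=o(p(x))$ as
$x\uparrow0$. Since $p(x)=\beta|x|^{\beta-1}\ge\beta$ on $(-1,0)$, we
obtain $\sup_{-1<x<0}|w_n(x)-\dens{\alpha}(x)|\ge\beta$ for every $n$.
\end{example}

\section{The case $\alpha=0$ (Gumbel type)}

Here $\omega_F$ may be finite or infinite. Since $F'=\phi'e^{-\phi}F$ and
$e^{-\phi(b_n)}=1/n$, we have $a_n=1/\phi'(b_n)$. Put
$B=(\omega_F-b_n)/a_n\in(0,\infty]$ and
\[
r(x)=\frac{1}{a_n\phi'(y)},\qquad 0\le x<B.
\]
Then $r(0)=1$ and $|r'(x)|=|h_0(y)|\le\eps$. By the mean value theorem,
$|r(x)-1|\le\eps x$.

\begin{theorem}\label{thm:G}
If $\alpha=0$ and $n$ is so large that $\eps\le1$, then
\[
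\sup_{x>0}|w_n(x)-\dens{0}(x)|\le2\eps+\frac1n.
\]
\end{theorem}

\begin{proof}
On $[0,B)$ let $v=-T'$. By \eqref{eq:T}, $v=T/r$ is positive and
differentiable. Differentiating $T=rv$ gives $rv'=-(1+r')v\le0$. Hence $v$
is non-increasing, and
\[
|T'(x)+T(x)|=|r(x)-1|\,v(x)\le\eps\,xv(x)
\le\eps\int_0^x v(s)\,ds=\eps\,(1-T(x))\le\eps.
\]
So Lemma \ref{lem:key} applies with $\delta=\eps$. As $p\le1$ and
$K(x)=1-e^{-x}\le1$, it yields
\[
|T(x)-e^{-x}|\le\eps,\qquad |w_n(x)-e^{-x}|\le2\eps+\frac1n,
\qquad 0<x<B.
\]
If $B<\infty$, let $x\uparrow B$ in the first inequality. Since
$F(\omega_F-)=1$, we have $T(x)\to0$, and so $e^{-B}\le\eps$. For $x\ge B$
it follows that $|w_n(x)-e^{-x}|=e^{-x}\le\eps$.
\end{proof}

\begin{example}
Let $F$ be the standard normal distribution function and $H=-\log F$. Then
$1/\phi'=FH/F'$, so $h_0=H-1+yFH/F'$. As $y\to\infty$ we have
$FH=(1-F)(1+O(1-F))$, and Mills' ratio satisfies
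$y(1-F)/F'=1+O(y^{-2})$. Hence $g$ can be taken to be a multiple of
$y^{-2}$. Since $t_n^2\sim2\log n$, Theorem \ref{thm:G} gives the rate
$O(1/\log n)$. The rate recorded in \cite[Example 4.6(3)]{KU} is
$O(1/\sqrt{\log n})$.
\end{example}

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem 4.5]{KU} drops an auxiliary parameter from an
inequality of \cite{HR82}, although the admissible range of $n$ depends on
that parameter. In our notation, the resulting estimate places
$v(x)-e^{-x}$ between $(1-\eps x)^{1/\eps}-e^{-x}$ and
$(1+\eps x)^{-1/\eps}-e^{-x}$ for small $x>0$. Both bounds are $O(x^2)$
as $x\downarrow0$. But $v(0)=1$ and $v'(0)=-1-h_0(b_n)$, so
$v(x)-e^{-x}=-h_0(b_n)x+o(x)$. That intermediate estimate therefore fails
whenever $h_0(b_n)\ne0$. The stated rate is nevertheless correct, by
Theorem \ref{thm:G}. This remark concerns the arXiv version of \cite{KU};
we have not consulted the journal version.
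\end{remark}

\end{document}
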